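# Worst-Case Noise for the MMSE Dimension of Inputs With I.I.D. Digits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X$ have independent base-$M$ digits with a common nondegenerate distribution $P$. Wu and Verdú showed that in Gaussian noise the product of snr and the minimum mean-square error (MMSE), averaged over snr in dB, tends to the information dimension of $X$. We determine the supremum of this averaged MMSE dimension, and of the lower MMSE dimension, over all noise distributions of finite variance. The two suprema coincide, and are approached by truncating noise whose density decays as $|z|^{-3}$. They equal 1, the value for linear estimation, if and only if the geometric mean of the digit probabilities is at least $M^{-3}$. Otherwise they are given by a one-parameter maximization of an explicit integral. They exceed the information dimension unless $P$ is uniform, and can equal 1 when the information dimension is arbitrarily small. For the untruncated noise, the product of snr and MMSE falls short of the truncated second moment of the noise by $O(1)$, $\Theta(\sqrt{\log\mathsf{snr}})$ or $\Theta(\log\mathsf{snr})$, according as the geometric mean is above, at or below the threshold.**

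***Index Terms*—Heavy-tailed noise, high-SNR asymptotics, information dimension, MMSE dimension, phase transition, random walk, self-similar distribution, worst-case noise.**

## I. Introduction

### A. Basic Setup

Let $X$ and $N$ be independent, let $\epsilon=1/\sqrt{\mathsf{snr}}$, and write

$$\mathsf{mmse}(X\,|\,Y)=\mathbb E[(X-\mathbb E[X|Y])^2],\tag{1}$$

$$Q_N(\epsilon)=\epsilon^{-2}\,\mathsf{mmse}(X\,|\,X+\epsilon N).\tag{2}$$

For $0<\mathsf{var}N<\infty$, the lower and upper MMSE dimensions of Wu and Verdú [1] are

$$\underline{\mathscr D}(X,N)=\liminf_{\epsilon\downarrow0}\frac{Q_N(\epsilon)}{\mathsf{var}N},\qquad \overline{\mathscr D}(X,N)=\limsup_{\epsilon\downarrow0}\frac{Q_N(\epsilon)}{\mathsf{var}N}.\tag{3}$$

Both lie in $[0,1]$. A lower dimension of 1 means that linear estimation is asymptotically optimal.

We study the self-similar inputs of [1, Sec. IV-E]. A *digit input* is

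$$X=\sum_{j\ge1}(X)_jM^{-j},\tag{4}$$

where $M\ge2$ and the digits $(X)_j$ are i.i.d. with a distribution $P=(p_0,\dots,p_{M-1})$ that is not a point mass. Its information dimension is $d(X)=H(P)/\log M$, and it is singular unless $P$ is uniform. The ratio in (3) is then asymptotically periodic in $\log\mathsf{snr}$ [1, Th. 16]. We call its mean the *averaged MMSE dimension*:

$$\mathscr D_{\rm av}(X,N)=\lim_{\epsilon\downarrow0}\frac1{\log(1/\epsilon)}\int_\epsilon^1\frac{Q_N(u)}{\mathsf{var}N}\,\frac{\mathrm du}{u}.\tag{5}$$

For standard Gaussian noise $N_{\mathsf G}$, the same theorem gives $\mathscr D_{\rm av}(X,N_{\mathsf G})=d(X)$. For arbitrary noise, [1] gives only the upper bound 1. This paper finds the best possible bound,

$$\mathscr W(X)=\sup_{N:\,0<\mathsf{var}N<\infty}\mathscr D_{\rm av}(X,N).\tag{6}$$

### B. Main Contributions

Let $U$ be the uniform distribution on the digits, and set

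$$\delta=D(U\|P)-2\log M=-\frac1M\sum_{i=0}^{M-1}\log(M^3p_i),\tag{7}$$

with $\delta=\infty$ if some $p_i=0$. Our main result is that, for every digit input,

$$\mathscr W(X)=1\quad\Longleftrightarrow\quad D(U\|P)\le2\log M.\tag{8}$$

In Gaussian noise the advantage of nonlinear estimation is $1-d(X)=D(P\|U)/\log M$, which is positive for every singular digit input. By (8), whether any advantage can be guaranteed for all noises is decided by the relative entropy in the opposite direction. None can be guaranteed on a whole neighborhood of the uniform distribution. For large $M$, this neighborhood contains inputs of nearly zero information dimension.

We also prove the following for digit inputs.

- The supremum of $\underline{\mathscr D}(X,N)$ equals $\mathscr W(X)$ as well. We give a formula for $\mathscr W(X)$ and a sequence of noises that approaches it (Theorems 2 and 3).
- Beyond the threshold, $1-\mathscr W(X)$ is of exact order $\delta$, as long as the $p_i$ stay bounded away from zero (Theorem 4).
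- Gaussian noise is never the worst case unless $P$ is uniform (Theorem 5).

The extremal problem leads to noise with density of order $|z|^{-3}$, whose variance diverges logarithmically. Such a noise appears in [1, Example 1] as a case where the $1/\mathsf{snr}$ law fails. We find the high-SNR behavior of the MMSE in this noise for every digit input, including the order of the correction at the threshold (Theorem 1).

### C. Connections to Random Walks

The following heuristic explains (8). A noise that spends equal variance on every scale has density of order $|z|^{-3}$. Given the output $y$, the inputs at distance about $r$ from $y$ then have posterior weight of order $r^{-3}\,\mathbb P\{|X-y|\le r\}$.

After a large noise sample, the fine digits of $y$ are nearly uniform. Along $r=M^{-k}$, the logarithm of this weight therefore behaves like a random walk with drift $-\delta$. If the walk climbs high, the posterior concentrates next to $y$ and the noise sample goes uncorrected. If the walk stays low, the sample can be detected and partly removed. We prove that, for finite $\delta$, the total saving has the order of the expected depth of the minimum of this walk, up to an additive constant.

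### D. Related Work

The closest work is [1]. It observes numerically that uniform noise lowers the MMSE dimension of the Cantor distribution, and proves that binary noise gives lower dimension zero for singular inputs. Its infinite-variance calculations concern a uniform input. MMSE dimension in Gaussian noise is applied to compressed sensing in [2]. Almost sure limits of the normalized error, for inputs with no singular continuous part, are obtained in [3].

At fixed SNR, worst-case noise under a power constraint has been studied for binary inputs, with error probability and capacity as criteria [4]. Noise that makes the optimal estimator linear is studied in [5], and its role in jamming in [6]. We are not aware of an earlier evaluation of (6) for a singular continuous input.

Lemma 1 below is taken from [1]. Appendix B uses the reflected walk of Lindley [7] and a random affine recursion of the kind studied by Kesten [8]. The three regimes of Theorem 1 parallel those for the survival of a branching process in a random environment, whose critical case is treated in [9].

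### E. Organization

Section II collects definitions. Section III treats noise with cubic tails. Section IV solves the worst-case problem and shows which restrictions are needed. Section V concludes. The longer proofs are in the appendices.

## II. Definitions

### A. Digit Inputs

Unless stated otherwise, $X$ is a digit input with distribution $\mu$. Put $r_k=M^{-k}$. A word $w$ of $k$ digits determines a *cell* $I_w\subset[0,1]$ of level $k$ and length $r_k$. Its mass $p_w$ is the product of the digit probabilities, and $\mu|_{I_w}$ is $p_w$ times a scaled copy of $\mu$. Since $p_w\le(\max_ip_i)^k$, the measure $\mu$ has no atoms, and $\log(1/|x-a|)$ is $\mu$-integrable for each $a$.

We write $I_k(y)$ for the level-$k$ cell containing $y$, ignoring the countably many endpoints. The restrictions of $\mu$ to the level-one cells are denoted by $\mu_0,\dots,\mu_{M-1}$.

*Lemma 1 ([1, Lemma 9]):* For every noise $N$ and every $\epsilon>0$,

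$$Q_N(M\epsilon)=\epsilon^{-2}\,\mathsf{mmse}(X\,|\,X+\epsilon N,(X)_1)\le Q_N(\epsilon).\tag{9}$$

*Proof:* The variable $MX-(X)_1$ has distribution $\mu$ and is independent of $(X)_1$. Side information cannot increase the MMSE. ∎

For finite variance, (9), the bound $Q_N\le\mathsf{var}N$ and monotone convergence show that the limit (5) exists. Clearly $\underline{\mathscr D}\le\mathscr D_{\rm av}\le\overline{\mathscr D}$.

### B. Noise With Cubic Tails

*Definition 1:* A noise $N$ has *cubic tails with balance* $\theta\in[0,1]$ if it has a bounded density $f_N$ and, for some $\tau>0$,

$$\lim_{z\to\infty}z^3f_N(z)=\tau\theta,\qquad\lim_{z\to-\infty}|z|^3f_N(z)=\tau(1-\theta).\tag{10}$$

The role of the variance is then played by

$$V(\epsilon)=\mathbb E\big[N^2\mathbf 1_{\{|N|\le1/\epsilon\}}\big]=(\tau+o(1))\log(1/\epsilon).\tag{11}$$

Student's distribution with two degrees of freedom is one example. For another, let

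$$g_\theta(z)=|z|^{-3}\big(\theta\mathbf 1_{\{z>0\}}+(1-\theta)\mathbf 1_{\{z<0\}}\big),\tag{12}$$

and let $Z_\theta$ have density $2g_\theta(z)\mathbf 1_{\{|z|>1\}}$. Then $V(\epsilon)=\log\mathsf{snr}$ for $\mathsf{snr}\ge1$. The cubic-tail noise of [1, Example 1] is $Z_1$. We write $Z_{\theta,T}$ for $Z_\theta$ conditioned on $|Z_\theta|\le T$.

## III. Evaluation of MMSE Dimension Under Cubic Tails

### A. Three Regimes

*Theorem 1:* Let $X$ be a digit input and let $N$ have cubic tails. As $\mathsf{snr}\to\infty$,

$$Q_N(\epsilon)=V(\epsilon)-\begin{cases}O(1),&\delta<0,\\ \Theta(\sqrt{\log\mathsf{snr}}),&\delta=0,\\ \Theta(\log\mathsf{snr}),&0<\delta\le\infty,\end{cases}\tag{13}$$

where the $\Theta$ terms are positive.

*Proof:* Appendix E. ∎

In particular, if $\delta<0$, the MMSE of $X$ agrees with that of a uniform input up to $O(1/\mathsf{snr})$.

### B. The Limit

For a measure $\nu$, define

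$$G_\theta(\nu;y)=\frac{\left(\int(y-x)\,g_\theta(y-x)\,\nu(\mathrm dx)\right)^2}{\int g_\theta(y-x)\,\nu(\mathrm dx)}\tag{14}$$

whenever the integrals converge. Throughout, $0/0=0$.

*Theorem 2:* Let $X$ be a digit input and let $N$ have cubic tails with balance $\theta$. The limit

$$\mathscr D_\theta(X)=\lim_{\epsilon\downarrow0}Q_N(\epsilon)/V(\epsilon)\tag{15}$$

exists, depends on $N$ only through $\theta$, and is continuous and concave in $\theta$. If $\delta\le0$, it equals 1. If $\delta>0$, then

$$\mathscr D_\theta(X)=\frac1{\log M}\int_{\mathbb R}\Big[\sum_{i}G_\theta(\mu_i;y)-G_\theta(\mu;y)\Big]\mathrm dy<1,\tag{16}$$

where the integrand is defined almost everywhere, nonnegative and integrable. If moreover $\min_ip_i\ge p_*>0$, then

$$c\,\delta\le1-\mathscr D_\theta(X)\le C\delta,\tag{17}$$

with $c,C>0$ depending only on $M$ and $p_*$.

*Proof:* Appendix E. ∎

Thus there is no periodic fluctuation at leading order. The integral in (16) takes the place that $H(P)$ has in Gaussian noise.

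## IV. Worst-Case Noise

### A. Cubic Tails Are Extremal

*Theorem 3:* For every digit input,

$$\mathscr W(X)=\sup_{N:\,0<\mathsf{var}N<\infty}\underline{\mathscr D}(X,N)=\max_{0\le\theta\le1}\mathscr D_\theta(X).\tag{18}$$

For a maximizing $\theta$, both suprema are approached by $Z_{\theta,T}$ as $T\to\infty$. If $p_i=p_{M-1-i}$ for all $i$, then $\theta=1/2$ is a maximizer.

*Proof:* Let $N$ have finite positive variance. We may assume $\mathbb EN=0$. Fix $\eta>0$ and let $N'=N+\eta N_{\mathsf G}$, with independent summands. Then $N'$ has a bounded density and $Q_N\le Q_{N'}$.

Let $\Lambda$ be independent of $(X,N')$, with density $2\lambda^{-3}$ on $(1,\infty)$. The density of $\Lambda N'$ at $z>0$ is

$$2z^{-3}\int_0^zv^2f_{N'}(v)\,\mathrm dv,$$

and similarly for $z<0$. Hence $\Lambda N'$ has cubic tails, with $\tau=2(\mathsf{var}N+\eta^2)$. Revealing $\Lambda$ to the estimator gives

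$$Q_{\Lambda N'}(\epsilon)\ge\int_1^\infty2\lambda^{-3}\lambda^2Q_{N'}(\epsilon\lambda)\,\mathrm d\lambda\ge2\int_\epsilon^1Q_N(u)\frac{\mathrm du}u.\tag{19}$$

Divide by $\tau\log(1/\epsilon)$, apply Theorem 2, and then let $\eta\downarrow0$. This proves $\mathscr D_{\rm av}(X,N)\le\max_\theta\mathscr D_\theta(X)$.

Conversely, fix $\theta$ and let $2/T\le\epsilon\le2M/T$. For $x\in[0,1]$ and $y\in[-1,2]$, we have $|y-x|\le\epsilon T$. For such pairs, the channel density with noise $Z_{\theta,T}$ is at least the one with noise $Z_\theta$. Outputs outside $[-1,2]$ have probability at most $\epsilon^2$ under $Z_\theta$, so they contribute at most 1 to $Q_{Z_\theta}(\epsilon)$. Therefore, uniformly over these $\epsilon$,

$$Q_{Z_{\theta,T}}(\epsilon)\ge Q_{Z_\theta}(\epsilon)-1=(2\mathscr D_\theta(X)+o(1))\log T.\tag{20}$$

By Lemma 1, the final lower bound extends to all smaller $\epsilon$. Since $\mathsf{var}Z_{\theta,T}\le(2+o(1))\log T$, we obtain

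$$\liminf_{T\to\infty}\underline{\mathscr D}(X,Z_{\theta,T})\ge\mathscr D_\theta(X).$$

Together with $\underline{\mathscr D}\le\mathscr D_{\rm av}$, this proves (18). For symmetric $P$, reflection gives $\mathscr D_\theta=\mathscr D_{1-\theta}$, and concavity gives the last assertion. ∎

### B. The Phase Transition

*Theorem 4:* For a digit input, $\mathscr W(X)=1$ if and only if

$$(p_0p_1\cdots p_{M-1})^{1/M}\ge M^{-3}.\tag{21}$$

If $\min_ip_i\ge p_*>0$, then

$$c\max\{\delta,0\}\le1-\mathscr W(X)\le C\max\{\delta,0\},\tag{22}$$

with $c,C>0$ depending only on $M$ and $p_*$.

*Proof:* Combine Theorems 2 and 3. ∎

*Example 1 (Biased Bits):* For $M=2$ and $P=(1-p,p)$, condition (21) reads $p(1-p)\ge1/64$. For $p\le1/2$, the threshold is $p=(4-\sqrt{15})/8\approx0.0159$, where $d(X)\approx0.118$.

*Example 2 (Nearly Zero Information Dimension):* Let $p_i=M^{-3}$ for all $i\ge1$. Then (21) holds and $d(X)\le5/M^2$. Hence, for every $\eta>0$, there are a digit input and a bounded symmetric noise with bounded density such that

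$$d(X)<\eta,\qquad\underline{\mathscr D}(X,N)>1-\eta.$$

So the Gaussian inequality $\underline{\mathscr D}\le d$ of [1, Th. 8] can fail for other noises by a margin arbitrarily close to 1.

*Example 3 (Cantor Distribution):* Here $\delta=\infty$, so $\mathscr W(X)=\mathscr D_{1/2}(X)<1$. On average over snr in dB, nonlinear estimation saves a fixed fraction of the error in every finite-variance noise.

*Theorem 5:* If $X$ is a digit input and $P$ is not uniform, then $\mathscr W(X)>d(X)$.

*Proof:* Appendix F. ∎

### C. Limits of the Result

The following two statements are proved in Appendix G.

*Remark 1:* The lower dimension in (18) cannot be replaced by the upper dimension. If all $p_i>0$, then $\sup_N\overline{\mathscr D}(X,N)=1$, whatever the sign of $\delta$.

*Remark 2:* Theorem 3 does not extend to arbitrary inputs. Let $X$ be uniform on $[0,1]$ with probability $\rho\in(0,1)$ and equal to $1/2$ otherwise. Then $\overline{\mathscr D}(X,N)\le\rho$ for every noise of finite positive variance, whereas $Q_{Z_\theta}(\epsilon)/V(\epsilon)\to(2+\rho)/3$.

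## V. Conclusion

For digit inputs, the worst noise spreads its variance evenly over many scales. Its effect is governed by the mass that the input places near a *Lebesgue-typical* point, while the information dimension describes the mass near an *input-typical* point. This accounts for the reversed relative entropy in (8). Dependent digits and vector inputs are not treated here. In the vector case the noise can also choose its directions, so the threshold may take a different form.

## Appendix A: Integral Representation and Rescaling

In Appendices A–E, $N$ has cubic tails, $\epsilon\le1/M$, and $n\ge1$ is defined by $r_{n+1}<\epsilon\le r_n$. Positive constants $c,C$ may change from line to line and depend on $M$, $P$ and $N$. When $\delta\ge0$ and $\min_ip_i\ge p_*>0$, those in Appendices B–D depend on $P$ only through $p_*$. When $N=Z_\theta$, they do not depend on $\theta$.

Put $g^\epsilon(z)=\tau^{-1}\epsilon^{-3}f_N(z/\epsilon)$. By Definition 1,

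$$g^\epsilon(z)\le C(|z|\vee\epsilon)^{-3},\qquad|g^\epsilon(z)-g_\theta(z)|\le\omega(|z|/\epsilon)\,|z|^{-3},\tag{23}$$

where $\vee$ denotes the maximum and $\omega$ is nonincreasing with limit zero. Define

$$m_j(\nu;y)=\int(y-x)^jg^\epsilon(y-x)\,\nu(\mathrm dx),\qquad G^\epsilon(\nu;y)=\frac{m_1(\nu;y)^2}{m_0(\nu;y)}.$$

We omit $\nu$ when it is $\mu$. Since $m_2-G^\epsilon=\min_a\int(x-a)^2g^\epsilon(y-x)\,\mu(\mathrm dx)$,

$$Q_N(\epsilon)=\tau\int_{\mathbb R}(m_2-G^\epsilon)\,\mathrm dy.\tag{24}$$

Taking $a=0$ in the minimum gives

$$0\le m_2-G^\epsilon\le m_0\le C\operatorname{dist}(y,[0,1])^{-3}.\tag{25}$$

Let $t(x)=\min\{x,1-x\}$ and

$$\Gamma(\epsilon)=\int_0^1G^\epsilon(y)\,\mathrm dy.$$

*Lemma 2:* For any input on $[0,1]$ with $\mathbb E\log(1/t(X))<\infty$, and in particular for a digit input,

$$V(\epsilon)-Q_N(\epsilon)=\tau\,\Gamma(\epsilon)+O(1).\tag{26}$$

*Proof:* By (25), restricting (24) to $[-1,2]$ changes it by $O(1)$. As $y$ runs over $[-1,2]$, the difference $y-x$ covers $[-1,1]$ and stays in $[-2,2]$. Hence $\tau\int_{-1}^2m_2\,\mathrm dy=V(\epsilon)+O(1)$. Finally, $G^\epsilon\le m_2$, and by (23) the integral of $m_2$ over $[-1,2]\setminus[0,1]$ is at most $C\,\mathbb E\log(2/t(X))$. ∎

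For a word $w$ of length $k$ with $p_w>0$, let $x_w$ be the left endpoint of $I_w$. Let $\nu_w$ be the image of $\mu/p_w$ under $x\mapsto(x-x_w)/r_k$. Then $\nu_w|_{[0,1]}=\mu$, and a change of variables gives

$$G^\epsilon(\mu;x_w+r_ku)=\frac{p_w}{r_k}\,G^{\epsilon/r_k}(\nu_w;u).\tag{27}$$

Call $w$ *good* if $p_w>0$ and $\int(1+|x|)^{-2}\nu_w(\mathrm dx)\le8$.

*Lemma 3:* The good words of any given length have total probability at least $1/2$.

*Proof:* We have

$$\sum_{w:\,p_w>0}p_w\int\frac{\nu_w(\mathrm dx)}{(1+|x|)^2}\le\int\sum_w\Big(1+\frac{|x-x_w|}{r_k}\Big)^{-2}\mu(\mathrm dx)\le2\sum_{j\ge1}j^{-2}<4.$$

Apply Markov's inequality. ∎

## Appendix B: Random-Walk Estimates

Assume first that $\min_ip_i\ge p_*>0$. In this appendix and the next, $\mathbb E$ refers to a uniform point $y\in[0,1]$, whose digits $y_1,y_2,\dots$ are i.i.d. uniform. Put

$$\xi_i=\log(M^3p_i),\qquad S_k=\sum_{j=1}^k\xi_{y_j},\qquad S_k^*=\max_{0\le j\le k}S_j.$$

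Then $e^{S_k}=r_k^{-3}\mu(I_k(y))$. The steps have mean $-\delta$ and are bounded in absolute value by $b=\log(M^3/p_*)$. Also $\max_i\xi_i\ge2\log M$.

Fix $s\in(0,1/2]$ so small that

$$p_*^{-s}\le\sqrt M,\qquad p_*^{-s}(1-p_*)<1,\qquad M^{7s-1}e^{sb}<1.\tag{28}$$

If $\delta<0$, we also require $\mathbb Ee^{-sS_1}<1$. Define

$$\pi_k=\mathbb Ee^{-sS_k^*},\qquad R_k=-\min_{0\le j\le k}S_j,\qquad L_k=\mathbb ER_k.$$

*Lemma 4:* If $\delta<0$, then $\sum_k\pi_k<\infty$. If $0\le\delta<\infty$, then

$$\sum_{k<n}\pi_k\le CL_n,\qquad\delta n\le L_n\le\delta n+C\sqrt n.\tag{29}$$

If $\delta=0$, then $L_n=\Theta(\sqrt n)$.

*Proof:* The first claim follows from $\pi_k\le(\mathbb Ee^{-sS_1})^k$.

Let $\delta\ge0$. The function $e^{-x}-1+x$ is nonnegative, and one step value is at least $2\log M$. Hence $\mathbb Ee^{-sS_1}\ge1+c$. By reversing the order of the steps, $\tilde S_k=S_k+R_k\ge0$ has the distribution of $S_k^*$. Moreover,

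$$\tilde S_{k+1}=\tilde S_k+\xi_{y_{k+1}}+(R_{k+1}-R_k).$$

Since $e^{-sx}$ is Lipschitz on $[-b,\infty)$, it follows that

$$\pi_{k+1}\ge(1+c)\pi_k-C(L_{k+1}-L_k).$$

Summing over $k<n$ and using $\pi_n\le\pi_0$ proves the first inequality in (29).

The bounds on $L_n$ follow from $R_n\ge-S_n$ and from Doob's $L^2$ inequality for the martingale $S_k+\delta k$. If $\delta=0$, the steps have positive variance, and the central limit theorem gives $L_n\ge\mathbb E\max\{-S_n,0\}=\Omega(\sqrt n)$. ∎

The next lemma counts the points near which $\mu$ is light at every scale. For any digit input, let

$$\Pi_k(y)=\int(|y-x|\vee r_k)^{-3}\mu(\mathrm dx).$$

On $[0,1]$ we have $\Pi_0=1$ and

$$\Pi_k(y)\ge r_j^{-3}\mu(I_j(y)),\qquad0\le j\le k.\tag{30}$$

For a constant $K$, define

$$A_k=\{y\in[0,1]:\Pi_k(y)\le K,\ t(y)\ge1/K\},$$

and let $|A_k|$ denote its Lebesgue measure.

*Lemma 5:* Let $0\le\delta\le\infty$, and put $L_n=n$ if $\delta=\infty$. There is a constant $K\ge1$ such that $\sum_{k<n}|A_k|\ge cL_n$.

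*Proof:* If some $p_i=0$, take $K=(3M)^3$. Every $A_k$ then contains the middle third of the level-one cell of that digit.

Now let $\delta<\infty$, and let $y'=My-y_1$, which is again uniform. The cell $I_1(y)$ contributes $e^{\xi_{y_1}}\Pi_k(y')$ to $\Pi_{k+1}(y)$. The other cells contribute at most $M^3t(y')^{-3}$. Thus

$$\Pi_{k+1}(y)\le e^{\xi_{y_1}}\Pi_k(y')\Big(1+\frac1{p_*\,t(y')^3\,\Pi_k(y')}\Big).$$

Take expected logarithms and sum over $k<n$. By (30), $\mathbb E\log\Pi_n\ge\mathbb ES_n^*=L_n-\delta n$. Therefore

$$L_n\le\sum_{k<n}\mathbb E\log\Big(1+\frac1{p_*t^3\Pi_k}\Big).\tag{31}$$

On $A_k$, the logarithm is at most $\log(1+K^3/p_*)$. Off $A_k$ we have $t/\Pi_k\le1/K$. There, the inequality $\log(1+x)\le x^{2s}/(2s)$ bounds the logarithm by $CK^{-s}t^{-7s}\Pi_k^{-s}$.

If $r_{q+1}<t(y)\le r_q$, the first $q$ digits of $y$ are all $0$ or all $M-1$. The latter event has probability at most $2M^{-q}$ and is independent of the remaining digits. Using $\Pi_k\ge e^{S_k^*}$ and $S_q\ge-bq$, we get

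$$\sum_{k<n}\mathbb E[t^{-7s}\Pi_k^{-s}]\le\sum_{q\ge0}2M^{-q}M^{7s(q+1)}e^{sbq}\sum_{k<n}\pi_{(k-q)^+}\le CL_n.\tag{32}$$

The last step uses $\sum_{k<n}\pi_{(k-q)^+}\le(q+1)\sum_{k<n}\pi_k$, together with (28) and (29). Hence

$$L_n\le\log(1+K^3/p_*)\sum_{k<n}|A_k|+CK^{-s}L_n,$$

where $C$ does not depend on $K$. Choose $K$ so that $CK^{-s}\le1/2$. ∎

## Appendix C: Upper Bound on $\Gamma$

*Lemma 6:* If $\min_ip_i\ge p_*>0$, then $\Gamma(\epsilon)\le C\sum_{k<n}\pi_k$.

*Proof:* Replacing $(X,N)$ by $(1-X,-N)$ if necessary, we may assume $\theta\ge1/2$. Let $\tilde I_j(y)$ be the union of $I_j(y)$ and its neighbors of the same level, and let

$$W_j(y)=\mu(\tilde I_j(y))/\mu(I_j(y))\ge1.$$

Both depend only on the first $j$ digits of $y$.

*Step 1: Decomposition into scales.* For $j<n$, let $a_j(y)$ be the contribution of $r_{j+1}<|y-x|\le r_j$ to $m_0(y)$. Let $a_n(y)$ be the contribution of $|y-x|\le r_n$. By (23),

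$$a_j\le Cr_j^{-3}\mu(\tilde I_j)=CW_je^{S_j}.$$

Since $|m_1|\le\sum_jr_ja_j$,

$$G^\epsilon\le2\sum_{0\le j\le l\le n}r_jr_l\frac{a_ja_l}{m_0}\le C\sum_{0\le j\le l\le n}M^{j-l}\,\frac{\mu(\tilde I_j)}{r_j}\cdot\frac{a_l}{m_0}.\tag{33}$$

*Step 2: A lower bound on $m_0$.* Choose an integer $k_0\ge1$ such that $g^\epsilon(z)\ge z^{-3}/4$ for $z\ge M^{k_0-1}\epsilon$.

Suppose that $1\le i\le n-k_0$ and $y_i\ne0$. The leftmost level-$(i+1)$ subcell of $I_{i-1}(y)$ lies to the left of $y$, and its points are at distance between $r_{i+1}$ and $r_{i-1}$ from $y$. Its mass is $p_0^2\,\mu(I_{i-1}(y))$. Since the steps are bounded,

$$m_0\ge c\max\{e^{S_{i-1}},e^{S_i}\}.\tag{34}$$

Fix $l$, and put

$$k=k(l)=\lfloor(n-k_0-l)^+/2\rfloor,\qquad S^*=\max_{0\le i\le k}(S_{l+i}-S_l).$$

Suppose that $S^*>0$ and that $y_{l+k+1},\dots,y_{l+2k}$ are not all zero. We claim that $m_0\ge ce^{S_l+S^*}$.

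Let $\sigma\in(l,l+k]$ be the first time at which $S_\sigma=S_l+S^*$. The step at time $\sigma$ is positive. If $y_\sigma\ne0$, apply (34) with $i=\sigma$. If $y_\sigma=0$, then $\xi_0>0$, so the walk keeps rising until the next nonzero digit. That digit occurs by time $l+2k$, and (34) applies there. This proves the claim.

Since also $a_l/m_0\le1$, the claim gives

$$a_l/m_0\le C\min\{1,W_le^{-S^*}\}\le CW_l^se^{-sS^*}.$$

This bound is trivial when $S^*=0$. The excluded run of zeros has probability $M^{-k}$, so

$$\mathbb E[a_l/m_0\,|\,y_1,\dots,y_l]\le CW_l^s\big(\pi_{k(l)}+M^{-k(l)}\big).\tag{35}$$

*Step 3: Neighboring cells.* For $j\le l$, we have $W_l\le p_*^{-(l-j)}W_j$. By (28), $W_l^s\le M^{(l-j)/2}W_j^s$. Furthermore,

$$\mathbb E\Big[\frac{\mu(\tilde I_j)}{r_j}W_j^s\Big]\le3^s\sum_{v,w}p_v\Big(\frac{p_v}{p_w}\Big)^s,\tag{36}$$

where the sum runs over equal or adjacent cells of level $j$.

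Two adjacent words $v,w$ differ in their last $q+1$ digits for some $q\ge0$. The word $v$ then ends with $q$ copies of $0$ or of $M-1$, according to the side on which $I_w$ lies. Hence the sum in (36) is at most

$$1+2\sum_{q\ge0}(1-p_*)^qp_*^{-s(q+1)},$$

which is finite by (28). Substituting (35) and (36) into (33) gives

$$\Gamma(\epsilon)\le C\sum_{0\le j\le l\le n}M^{-(l-j)/2}\big(\pi_{k(l)}+M^{-k(l)}\big)\le C\sum_{k<n}\pi_k.$$

∎

## Appendix D: Lower Bound on $\Gamma$

*Lemma 7:* If $0\le\delta\le\infty$, then $\Gamma(\epsilon)\ge cL_n-C$.

*Proof:* The difficulty is that mass on the two sides of $y$ may cancel in $m_1(y)$. We show that it cannot cancel at both of two suitably chosen points.

*Step 1: A light cell.* Choose digits $a<a'$ of positive probability and a least likely digit $i_0$. Since $\delta\ge0$ and $\max_ip_i\ge1/M$,

$$M^3p_{i_0}\le M^{-2/(M-1)}<1.$$

Let $J$ be the cell of the word $a\,a'\,i_0\cdots i_0$, with $q$ copies of $i_0$. On each side of $J$, the measure $\mu$ has mass at least $\gamma=\min\{p_a,p_{a'}\}^2$.

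Let $J_0,J_1$ be the first two subcells of $J$ at the next level, and let $\ell=|J|/M$ be their length. With $K$ from Lemma 5,

$$\eta:=2K^3\mu(J)/\ell^3\to0\qquad\text{as }q\to\infty.$$

*Step 2: One good word.* Let $w$ be a good word of length $k\le n$, and put $n'=n-k$. In this step, $m_j$ refers to the measure $\nu_w$ and the noise level $\epsilon/r_k\in(r_{n'+1},r_{n'}]$.

For $u\in A_{n'}$, let $u_i$ be its image under the increasing affine map from $[0,1]$ onto $J_i$. Then $u_1-u_0=\ell$, and $u_i$ is at distance at least $\ell/K$ from the complement of $J_i$. Treating $J_i$ and $J\setminus J_i$ separately,

$$\int_J(|u_i-x|\vee r_{n'})^{-3}\mu(\mathrm dx)\le(K+K^3)\frac{\mu(J)}{\ell^3}\le\eta.\tag{37}$$

By (23), the contribution of $J$ to $m_1(u_i)$ is at most $C\eta\ell$ in absolute value, with $C$ independent of $q$. Fix $q$ so large that $C\eta\le\gamma/4$.

On each half-line, the derivative of $zg_\theta(z)$ is $-2g_\theta(z)$. So, if the kernel is replaced by $g_\theta$, the contribution of the complement $J^c$ to $m_1(u_0)-m_1(u_1)$ is

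$$2\int_{J^c}\int_{u_0}^{u_1}g_\theta(v-x)\,\mathrm dv\,\nu_w(\mathrm dx)\ge2\ell\big(\theta\gamma+(1-\theta)\gamma\big)=2\gamma\ell.\tag{38}$$

On $J^c$ we have $|u_i-x|\ge c(1+|x|)$. As $w$ is good,

$$\int_{J^c}\big(|u_i-x|^{-2}+|u_i-x|^{-3}\big)\nu_w(\mathrm dx)\le C.\tag{39}$$

By (23) and (39), the replacement of the kernel in (38) causes an error of at most $C\omega(\ell M^{n'}/K)$. This is at most $\gamma\ell/2$ once $n'\ge k_1$, for a constant $k_1$. For such $n'$,

$$m_1(u_0)-m_1(u_1)\ge\gamma\ell.$$

Hence $|m_1|\ge\gamma\ell/2$ at one of the two points. By (37) and (39), $m_0\le C$ and $\Pi_{n'}\le C$ at both points. It follows that the set

$$E_w=\{v\in[0,1]:G^{\epsilon/r_k}(\nu_w;v)\ge c,\ \Pi_{n-k}(v)\le C\}$$

has Lebesgue measure at least $\ell|A_{n-k}|$.

*Step 3: Summation over scales.* For $0\le k\le n-k_1$, let $F_k$ be the union of the sets $x_w+r_kE_w$ over the good words of length $k$. Put $\phi_k(y)=\mu(I_k(y))/r_k$. For $y\in F_k$, (27) and (30) give, respectively,

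$$G^\epsilon(y)\ge c\,\phi_k(y),\qquad\phi_j(y)\le CM^{-2(j-k)}\phi_k(y)\quad(k\le j\le n).$$

Applying these at the smallest $k$ with $y\in F_k$ shows that $G^\epsilon\ge c\sum_k\phi_k\mathbf 1_{F_k}$. Consequently,

$$\Gamma(\epsilon)\ge c\sum_{k=0}^{n-k_1}\ \sum_{\substack{|w|=k\\ w\text{ good}}}p_w|E_w|\ge c\sum_{j=k_1}^n|A_j|\ge cL_n-C,$$

where the last two inequalities follow from Lemmas 3 and 5. ∎

## Appendix E: Proof of Theorems 1 and 2

### A. Proof of Theorem 1

If $\delta<0$, Lemmas 4 and 6 give $\Gamma=O(1)$. If $0\le\delta<\infty$, Lemmas 4, 6 and 7 give

$$cL_n-C\le\Gamma(\epsilon)\le CL_n.\tag{40}$$

Here $L_n=\Theta(\sqrt n)$ for $\delta=0$, and $L_n/n\to\delta$ for $\delta>0$. If $\delta=\infty$, Lemma 7 gives $\Gamma\ge cn-C$, while $V-Q_N\le V=O(n)$. Since $n=\Theta(\log\mathsf{snr})$, Lemma 2 completes the proof. ∎

### B. Proof of Theorem 2

For $\delta\le0$, all claims follow from Theorem 1. Let $\delta>0$. By (9), and by (24) applied conditionally on the first digit,

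$$Q_N(\epsilon)-Q_N(M\epsilon)=\tau\int B^\epsilon\,\mathrm dy,\qquad B^\epsilon=\sum_iG^\epsilon(\mu_i;\cdot)-G^\epsilon(\mu;\cdot).\tag{41}$$

With $w_i=m_0(\mu_i;y)$ and $\beta_i=m_1(\mu_i;y)/w_i$, we can write

$$B^\epsilon(y)=\min_\beta\sum_iw_i(\beta_i-\beta)^2\ge0.\tag{42}$$

We pass to the limit in (41) by dominated convergence.

*Pointwise convergence.* Since $\delta>0$, there is $s'\in(0,1)$ with $\lambda:=M^{-1}\sum_i(M^3p_i)^{s'}<1$. By subadditivity of $x^{s'}$,

$$\int\big(r_j^{-3}\mu([y-r_j,y+r_j])\big)^{s'}\mathrm dy\le3r_j\sum_{|w|=j}(r_j^{-3}p_w)^{s'}=3\lambda^j.$$

Summing over $j$ shows that $\sum_jr_j^{-3}\mu([y-r_j,y+r_j])<\infty$ for almost every $y$. At such $y$ we have $\int|y-x|^{-3}\mu(\mathrm dx)<\infty$.

By (23), the moments $m_0,m_1,m_2$ of $\mu$ and of each $\mu_i$ then converge to those with kernel $g_\theta$. Thus $G^\epsilon\to G_\theta$. If a limiting denominator vanishes, this follows from $G^\epsilon\le m_2\to0$. The same argument shows that $G_\theta$ is continuous in $\theta$ at these points.

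*Domination.* Outside $[-1,2]$, use $B^\epsilon\le m_2-G^\epsilon$ and (25). On $[-1,2]$, let $\Delta(y)$ be the distance from $y$ to $\{0,1/M,\dots,1\}$, and put

$$h(y)=\int_{|x-y|\ge\Delta(y)}|x-y|^{-1}\mu(\mathrm dx).$$

The condition $|x-y|\ge\Delta(y)$ implies $|x-y|\ge\Delta(x)/2$. Hence

$$\int_{-1}^2h\,\mathrm dy\le2\int\log\frac4{\Delta(x)}\,\mu(\mathrm dx)<\infty.$$

We show that $B^\epsilon\le Ch$. If $y\notin[0,1]$, then $B^\epsilon\le m_2\le Ch$. If $y$ lies in the level-one cell of digit $i$, put $w'=\sum_{j\ne i}w_j$. By (23) and the Cauchy–Schwarz inequality,

$$\sum_{j\ne i}w_j\beta_j^2\le Ch,\qquad\Delta^2w'\le Ch,\qquad w_i\beta_i^2\le\Delta^2w_i+Ch.$$

In (42), take $\beta=0$ if $w_i\le w'$, and $\beta=\beta_i$ otherwise. Either choice gives $B^\epsilon\le Ch$.

*Conclusion.* The increments (41) therefore converge to $\tau$ times the integral in (16). Summing them along $\epsilon,M\epsilon,M^2\epsilon,\dots$ and using (11) proves (15) and the equality in (16). The strict inequality in (16) follows from Theorem 1.

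For the remaining claims, take $N=Z_\theta$. The domination is uniform in $\theta$, which gives continuity. The distribution of $Z_\theta$ is affine in $\theta$, and revealing a mixture component cannot increase the MMSE, which gives concavity. Finally, (17) follows from (26), (29) and (40) after dividing by $V(\epsilon)\sim2n\log M$. ∎

## Appendix F: Proof of Theorem 5

Let $N=\Lambda N_{\mathsf G}$, with $\Lambda$ independent and uniform on $[1,2]$, and let $Y=X+\epsilon N$. By orthogonality,

$$Q_N(\epsilon)=\mathbb E[\Lambda^2Q_{N_{\mathsf G}}(\epsilon\Lambda)]+\epsilon^{-2}\,\mathbb E\big[(\mathbb E[X|Y,\Lambda]-\mathbb E[X|Y])^2\big].\tag{43}$$

By [1, Th. 16], the logarithmic average of the first term is $d(X)\,\mathsf{var}N$. It suffices to bound the second term away from zero.

For a measure $\nu$, let $f_v$ be its convolution with the centered Gaussian density of variance $v$. Put $\psi_v=vf_v'/f_v$, so that the posterior mean at $u$ is $u+\psi_v(u)$. Define

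$$\Psi(\nu,\sigma)=\int_0^1\min_a\int_1^2\big(\psi_{\sigma^2\lambda^2}(u)-a\big)^2f_{\sigma^2\lambda^2}(u)\,\mathrm d\lambda\,\mathrm du.$$

Let $r_{n+1}<\epsilon\le r_n$. Rescaling each level-$n$ cell shows that the second term of (43) is at least

$$\sum_{|w|=n,\ w\text{ good}}p_w\Psi(\nu_w,\epsilon/r_n).$$

Let $\mathcal K$ be the set of measures $\nu$ with $\nu|_{(0,1)}=\mu$ and $\int(1+|x|)^{-2}\mathrm d\nu\le8$. This set is vaguely compact. By the rapid decay of the Gaussian kernel, $\Psi$ is continuous on $\mathcal K\times[1/M,1]$. In view of Lemma 3, it remains to show that $\Psi$ has no zero there.

At a zero, $\psi_v$ equals a fixed function $\psi$ for all $v$ in an interval. This holds first on $[0,1]$, and then on $\mathbb R$ by analyticity. The heat equation $\partial_vf_v=f_v''/2$ gives

$$-\frac{\psi}{v^2}=\frac{\psi''}{2v}+\frac{\psi\psi'}{v^2}$$

for those $v$. Hence $\psi''=0$ and $\psi(1+\psi')=0$, so either $\psi=0$ or $\psi(u)=a-u$ for some $a$.

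Gaussian convolution is injective on tempered measures. Therefore $\nu$ is a multiple of Lebesgue measure or of a point mass. Both contradict $\nu|_{(0,1)}=\mu$. ∎

## Appendix G: Proofs for Remarks 1 and 2

*Remark 1:* Let $N$ be Bernoulli with mean $q$, and let $\epsilon=r_k$. On $[r_k,1]$, the distribution of $X+r_k$ has a bounded density $\varphi$ with respect to $\mu$. Since $Q_N(\epsilon)=\mathsf{mmse}(N\,|\,X+\epsilon N)$,

$$\frac{Q_N(r_k)}{\mathsf{var}N}=\int_{[r_k,1]}\frac{\varphi}{1-q+q\varphi}\,\mathrm d\mu\ \longrightarrow\ 1-p_{M-1}^k\qquad\text{as }q\downarrow0.$$

By Lemma 1, the left side is at most $\overline{\mathscr D}(X,N)$. Now let $k\to\infty$. ∎

*Remark 2:* Let $N$ be centered with finite variance, and let $Y=X+\epsilon N$. Estimate $X$ by $1/2$ if $|Y-1/2|\le a\epsilon$, and by $Y$ otherwise. On the uniform component, the first event has conditional probability at most $2a\epsilon$ given $N$. Thus

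$$\limsup_{\epsilon\downarrow0}Q_N(\epsilon)\le\rho\,\mathsf{var}N+\mathbb E[N^2\mathbf 1_{\{|N|>a\}}].$$

Letting $a\to\infty$ proves the first claim.

Now let $N=Z_\theta$ and $z=y-1/2$. Write $m_0=\alpha+\beta$, where $\alpha=(1-\rho)g^\epsilon(z)$ comes from the atom and $\beta$ from the uniform part. Then $\beta=\Theta(\epsilon^{-2})$ uniformly for $|z|\le1/4$.

By Lemmas 4 and 6 with uniform $P$, the uniform part of $m_1$ has bounded norm in $L^2([0,1],\mathrm dy/m_0)$. Hence

$$\sqrt{\Gamma(\epsilon)}=\Big(\int_{-1/2}^{1/2}\frac{z^2\alpha^2}{\alpha+\beta}\,\mathrm dz\Big)^{1/2}+O(1).$$

The integrand is bounded for $|z|>1/4$, and is at most $C\epsilon^2z^{-4}$ for $\epsilon^{2/3}<|z|\le1/4$. For $|z|\le\epsilon^{2/3}$, it differs from $z^2\alpha$ by at most $z^2\beta$. The integral is therefore

$$\frac{1-\rho}3\log\frac1\epsilon+O(1).$$

Lemma 2 now gives $Q_{Z_\theta}(\epsilon)/V(\epsilon)\to(2+\rho)/3$. ∎
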